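\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\crk{\operatorname{crk}}
\def\pen{\operatorname{pen}}

\title{High dimensional VAR with diagonal plus low rank transition:\\ near-optimal prediction in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of an $M$-dimensional time series by vector auto-regressions (VAR) whose transition matrix is diagonal plus rank $r$. This class is not convex, and existing convex methods need a spikiness condition and a well-conditioned design. We give a polynomial-time sequential predictor that needs neither. Suppose that the regressors and conditional means are bounded, and that the innovations are conditionally sub-exponential in every direction. Then its expected cumulated squared error is at most $1+\eps$ times that of any matrix of the class with bounded operator norm, plus $rM/\eps$ up to logarithmic factors. No stationarity, mixing or knowledge of $r$ is used. A second, randomized, predictor issues density forecasts and allows in addition an unknown diagonal plus rank $r$ noise covariance. Its expected logarithmic regret is of order $rM$ on every sequence with bounded second moments, up to powers of the logarithms of the dimensions and of the bounds on the data and parameters. The order $rM$ cannot be improved when $r\le M/2$ and the horizon is at least $64rM$.
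\end{abstract}

\section{Introduction}

Forecasting problems in retail, energy or macro-economics often involve a number $M$ of series that is comparable to the number $n$ of dates, or much larger. An unrestricted VAR has $M^2$ coefficients, so some structure is required. Alquier et al.\ (2019) constrain the transition matrix to have rank $r$. For a stationary contractive VAR and a Lipschitz loss, they bound the excess risk of empirical risk minimization by a multiple of $\sqrt{rM^2\log(n)/n}$. They also introduce the $(D+A)$-model
\begin{equation}\label{model}
X_t=(D+A)X_{t-1}+\xi_t,\qquad D\text{ diagonal},\quad \rank(A)\le r,
\end{equation}
in which every series has its own persistence and all of them respond to $r$ common indices. This model gave their best GDP forecasts on two of three data sets. They single it out for further study, ask for faster rates and for heteroskedastic noise, and note that their algorithm has no guarantee.

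When $D=0$, much is known. Reduced-rank regression can be computed exactly and has in-sample error of order $rM/n$ (Bunea et al., 2011); see Dalalyan (2020) for exponential weights. Negahban and Wainwright (2011) and Zheng et al.\ (2025) obtain this order for stable auto-regressions. With $D$ present, the closest result is that of Basu et al.\ (2019), who follow Agarwal et al.\ (2012). They estimate a low-rank plus sparse transition matrix, with unknown support, in a stable Gaussian VAR. They assume that the entries of $A$ are at most $\alpha/M$. Their error contains a term in $\alpha$ that does not vanish with $n$, and it depends on the conditioning of the spectral density. Without such conditions, the efficient methods we know of either ignore the structure and pay $M^2\log n$ in cumulated error (Vovk, 2001; Azoury and Warmuth, 2001), or use a norm constraint and pay a multiple of $\sqrt n$ (see Hazan et al., 2012).

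These conditions reflect a real difficulty. The pair $(D,A)$ need not be identifiable. Convex relaxation recovers it under incoherence (Saunderson et al., 2012), but the symmetric decomposition problem is NP-hard when the rank is part of the input (Tun\c{c}el et al., 2022); see Musco et al.\ (2021) for approximation algorithms. Moreover, strongly correlated series, which motivate the model, give an ill-conditioned design.

Let us explain why prediction escapes this difficulty. In any group of series, all but $r$ linear combinations cancel the common indices, and can thus be predicted from the past of the group alone. Applying this remark along a binary tree writes $\|X_t-(D+A)X_{t-1}\|^2$ as a sum of nonnegative quadratic forms. Each form involves one group and has rank at most $2r$. We take these forms as parameters and replace the rank constraints by trace constraints. The problem becomes convex, and the loss linear. Relaxations of this kind usually give slow rates. Here the squared norm of the noise is the same for all parameters, and a suitable penalty gives a fast rate.

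More precisely, we construct two predictors. The first one satisfies an oracle inequality for the squared loss, with a remainder of order $rM$ up to logarithms, for any bounded process with directionally sub-exponential innovations. The second one satisfies an oracle inequality for the logarithmic loss with leading constant one, under a second moment condition only, and covers strongly correlated innovations. Both run in polynomial time and adapt to the rank. Neither returns a pair $(D,A)$.

Several tools are borrowed. The matrices that we handle are the hierarchically semiseparable matrices of numerical analysis (Chandrasekaran et al., 2006), and Lemma~\ref{lem:tree} is a multiwavelet construction in the style of Alpert (1993). The entropy and log-determinant penalties come from Tsuda et al.\ (2005) and Christiano (2014), and the idea of adding such penalties from Bubeck et al.\ (2018). The moving barrier of Section~\ref{sec:proof4} is inspired by Batson et al.\ (2012). The passage from squared to logarithmic loss is the variational bound of diffusion models (Kingma et al., 2021; see also Verd\'u, 2010).

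Section~\ref{sec:model} describes the framework. Section~\ref{sec:point} deals with point forecasts. Section~\ref{sec:dens} deals with density forecasts and gives the lower bound. All proofs are gathered in Section~\ref{sec:proofs}.

\subsection*{Notations}

Throughout, $n,M\ge2$, and $C$ is an absolute constant that may change from line to line. We write $\|x\|$ for the Euclidean norm, and $\|Q\|_{S_\infty}$ and $\|Q\|_{S_2}$ for the operator and Frobenius norms. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$. For $G\subset\{1,\dots,M\}$, $x_G$ is the part of $x$ that belongs to the series in $G$. Vectors and matrices indexed by $G$ are padded with zeros when needed.

\section{Vector auto-regressive predictors with diagonal plus low-rank constraint}\label{sec:model}

At each date $t\le n$ we observe regressors $z_t\in\R^{qM}$, issue a forecast, and then observe $X_t\in\R^M$. The vector $z_t$ consists of $M$ blocks of size $q$, one for each series. Model~\eqref{model} corresponds to $q=1$ and $z_t=X_{t-1}$. Further lags, an intercept or covariates can be added to each block.

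Split $\{1,\dots,M\}$ into two intervals whose sizes differ by at most one, and repeat down to singletons. Let $\mathcal T$ be the collection of the $2M-1$ groups obtained, including the full set. Each series lies in at most $d=1+\lceil\log_2M\rceil\le M$ groups, so that $\sum_{G\in\mathcal T}|G|\le dM$.

\begin{dfn}
For $Q\in\R^{M\times qM}$, let $Q_{G,G^c}$ be the submatrix that maps the regressors of the series outside $G$ to the series in $G$. The cut rank of $Q$ is $\crk(Q)=\max_{G\in\mathcal T}\rank(Q_{G,G^c})$.
\end{dfn}

If $D$ lets each series depend on its own block only, then $\crk(D+A)\le\rank(A)$. Our results hold for all matrices of small cut rank. These also include banded plus low-rank matrices, and models with indices at several levels of $\mathcal T$.

Let $(\mathcal F_t)$ be a filtration such that $X_t$ and $z_{t+1}$ are $\mathcal F_t$-measurable. Put $\mu_t=\E[X_t|\mathcal F_{t-1}]$ and $\xi_t=X_t-\mu_t$. We do not assume that $\mu_t$ is linear in $z_t$.

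\begin{ass}\label{ass:B}
For a known $B>0$ and all $t\le n$, almost surely $\|z_t\|_\infty\le B$, $\|\mu_t\|_\infty\le B$, and
\[
\E\big[\exp(|\langle u,\xi_t\rangle|/B)\,\big|\,\mathcal F_{t-1}\big]\le2\qquad\text{for every unit vector }u.
\]
\end{ass}

\begin{rmk}\label{rmk:stop}
For an unbounded process, let $\tau$ be the first date at which one of the three conditions fails. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. Setting $X_t$ and $z_t$ to zero for $t\ge\tau$ therefore gives a process that satisfies Assumption~\ref{ass:B}, and Theorems~\ref{thm:fixed} and~\ref{thm:adapt} hold with sums over $t<\tau$. The innovations may be heteroskedastic and discrete. For instance, conditionally independent Poisson counts satisfy the third condition with the constant $C(1+\|\mu_t\|_\infty^{1/2})$.
\end{rmk}

Assumption~\ref{ass:B} forces $B$ to be of order $\sqrt M$ when the innovations share a strong common factor. Section~\ref{sec:dens} covers this case under a weaker assumption.

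\begin{ass}\label{ass:K}
For a known $K\ge2$ and all $t\le n$, $\E\|X_t\|^2\le K$ and $\E\|z_t\|^2\le K$.
\end{ass}

Deterministic sequences are allowed in Assumption~\ref{ass:K}. We put $L=\log(2qnM)$ and $L_K=\log(qnMK)$.

\section{Predictors, oracle inequalities and rank selection}\label{sec:point}

In the definitions of this section we take $B=1$. In general, divide the data by $B$ and multiply the forecast by $B$. Put $p=(q+1)M$ and $p_G=(q+1)|G|$.

\begin{dfn}
Let $\mathcal E_r$ be the convex set of families $E=(E_G)_{G\in\mathcal T}$ of positive semidefinite $p_G\times p_G$ matrices
\[
E_G=\begin{pmatrix}S_G&-T_G\\-T_G^\top&H_G\end{pmatrix},\quad S_G\in\R^{G\times G},
\qquad\text{such that}\qquad \sum_{G}S_G=I_M,\quad \tr S_G\le2r .
\]
The matrix and the loss associated with $E$ are
\[
T(E)=\sum_GT_G\in\R^{M\times qM},\qquad \ell_E(x,z)=\sum_G(x_G,z_G)^\top E_G\,(x_G,z_G).
\]
\end{dfn}

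\begin{dfn}[Fixed-rank predictor]\label{def:fixed}
Fix an integer $1\le r\le2M$ and $0<\eps\le1/4$. Let
\[
\varphi_1(x)=x\log(px)-x+\frac1p,\qquad \varphi_2(x)=x-1-\log x,
\]
which are convex and nonnegative, and
\[
\pen(E)=\sum_G\Big[\frac{p_G}{\eps}\tr\varphi_1(E_G)+\alpha\tr\varphi_2(E_G)\Big],\qquad \alpha=\frac{1600\,rL^2}{\eps}.
\]
Let $E^{(t)}$ minimize $\sum_{s<t}\ell_E(X_s,z_s)+\pen(E)$ over $\mathcal E_r$. The forecast $\hat X_t^{(r)}$ is the projection of $T(E^{(t)})z_t$ on $[-1,1]^M$.
\end{dfn}

\begin{rmk}\label{rmk:comp}
This is a convex program in $O(q^2M^2)$ variables, and all the terms of its objective are nonnegative. Let $V$ be the value of the objective at the point $E^0$ defined in Section~\ref{sec:proof3}. The eigenvalues of the minimizer then lie in $[e^{-1-V/\alpha},2+2V/\alpha]$, where the objective is bounded and strongly convex. The ellipsoid method (Gr\"otschel et al., 1988) thus computes the forecast within $B/(n\sqrt M)$, in time polynomial in $n$, $q$, $M$, $1/\eps$ and the largest observation divided by $B$. The objective does not involve past forecasts, so this error only adds $CB^2$ to the bounds below.
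\end{rmk}

\begin{thm}\label{thm:fixed}
Let Assumption~\ref{ass:B} hold. For every $Q$ with $\crk(Q)\le r$,
\[
\E\sum_{t=1}^n\|\hat X^{(r)}_t-\mu_t\|^2\le(1+4\eps)\,\E\sum_{t=1}^n\|Qz_t-\mu_t\|^2+\frac{C}{\eps}\,B^2\big(1+\|Q\|_{S_\infty}^2\big)\,rqML^4 .
\]
\end{thm}

The rank is usually unknown. We select it by exponential weights (Cesa-Bianchi and Lugosi, 2006).

\begin{dfn}[Rank-adaptive predictor]
Let $\hat X_t=\sum_rw_{t,r}\hat X_t^{(r)}$, where $r$ ranges over $\{1,2,4,\dots,2^{d-1}\}$. The weights sum to one and are proportional to $\exp(-\eta\sum_{s<t}\|X_s-\hat X^{(r)}_s\|^2)$. Here $\eta=1/(C_0M)$, for a large absolute constant $C_0$.
\end{dfn}

\begin{thm}\label{thm:adapt}
Let Assumption~\ref{ass:B} hold. For every $r\ge1$ and every $Q$ with $\crk(Q)\le r$, in particular for $Q=D+A$ with $\rank(A)\le r$,
\[
\E\sum_{t=1}^n\|\hat X_t-\mu_t\|^2\le(1+4\eps)\,\E\sum_{t=1}^n\|Qz_t-\mu_t\|^2+\frac{C}{\eps}\,B^2\big(1+\|Q\|_{S_\infty}^2\big)\,rqML^4 .
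\]
\end{thm}

All these errors are out of sample, and nothing is assumed on the Gram matrix of the regressors. For $q=1$ and bounded $B$ and $\|Q\|_{S_\infty}$, the remainder per date and per series is of order $rL^4/n$, even if $M$ is much larger than $n$.

We now come back to model~\eqref{model}. Let $\bar X_{n+1}$ be the average, over $t=1,\dots,n$, of the forecasts of $X_{n+1}$ obtained by running the predictor on the last $t$ observations only. This averaging device is used by Han et al.\ (2023) for Markov chains.

\begin{cor}\label{cor:stat}
Let $(X_t)_{t\ge0}$ be the stationary solution of~\eqref{model}, with $r\ge1$, $Q=D+A$ and $\|Q\|_{S_\infty}\le\rho<1$. Let the $\xi_t$ be i.i.d.\ and centered, with $\E\exp(|\langle u,\xi_t\rangle|/c)\le2$ for all unit $u$. Take $z_t=X_{t-1}$, $\eps=1/4$ and $B=7cL/(1-\rho)$, and put $\Delta=Cc^2rML^6/(1-\rho)^2$. Then
\[
\E\sum_{t=1}^n\|\hat X_t-QX_{t-1}\|^2\le\Delta,\qquad \E\|\bar X_{n+1}-QX_n\|^2\le\frac\Delta n .
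\]
For every $1$-Lipschitz loss $\ell$, it follows that $\E\ell(X_{n+1}-\bar X_{n+1})\le\E\ell(X_{n+1}-QX_n)+\sqrt{\Delta/n}$.
\end{cor}

Alquier et al.\ (2019) only assume that each coordinate of the noise is sub-exponential, which gives $c=O(\sqrt M)$. In that case we recover their order $\sqrt{rM^2/n}$ up to logarithms, now in polynomial time and with $D$ present. When $c$ is bounded, we gain a factor $\sqrt M$. Their bound holds with high probability and concerns an independent copy of the process, whereas ours holds in expectation and concerns the next observation.

\section{Density forecasts with correlated noise}\label{sec:dens}

When the innovations are strongly correlated, the squared error is dominated by a few directions, and the logarithmic score is a better criterion. We now compete with the Gaussian models $X_t\sim\mathcal N(Qz_t,\Sigma)$, where both $Q$ and $\Sigma$ are unknown.

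A density forecast is a sampler that takes the past data and $z_t$ as inputs. We denote by $\hat\pi_t$ the density of its output. Our sampler starts from pure noise and removes this noise in small steps. Each step is a regression of small cut rank. After seeing $X_t$, the predictor trains these regressions on noisy copies of $X_t$, so $\hat\pi_t$ depends on auxiliary randomness. Expectations below include this randomness. The construction is given in Section~\ref{sec:proof4}.

\begin{thm}\label{thm:dens}
There is a randomized predictor, depending only on $(n,q,M,K)$, with the following properties. Its updates and its sampler use a number of arithmetic operations and Gaussian draws that is polynomial in $n$, $q$, $M$ and $\log K$. Under Assumption~\ref{ass:K}, for every $r\ge1$ and every $(Q,\Sigma)$ such that
\[
\crk(Q)\le r,\qquad\crk(\Sigma)\le r,\qquad\|Q\|_{S_2}^2\le K,\qquad K^{-1}I\preceq\Sigma\preceq KI,
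\]
we have
\[
\E\sum_{t=1}^n-\log\hat\pi_t(X_t)\le\E\sum_{t=1}^n-\log\phi_\Sigma(X_t-Qz_t)+C\,rqML_K^6 .
\]
\end{thm}

For a deterministic sequence, $(Q,\Sigma)$ may be the maximum likelihood estimator in the class, computed on the whole sample. The theorem also covers latent factors with arbitrary dynamics.

\begin{cor}\label{cor:fac}
Let Assumption~\ref{ass:K} hold. Let $D$ involve own regressors only, with $\|D\|_{S_2}^2\le K$. Let $\Psi$ be diagonal and $\Lambda\in\R^{M\times r}$, with $K^{-1}I\preceq\Psi$ and $\Psi+\Lambda\Lambda^\top\preceq KI$. Let $f_1,\dots,f_n$ be random vectors with $\E\|f_t\|^2\le1$, possibly depending on the whole sample. Then
\[
\E\sum_{t=1}^n-\log\hat\pi_t(X_t)\le\E\sum_{t=1}^n-\log\phi_\Psi(X_t-Dz_t-\Lambda f_t)+C\,rqML_K^6+n\Big(r\log K+\frac12\Big).
\]
\end{cor}

Thus the price per date and per series of not observing the factors or the parameters is $r(q/n+1/M)$, up to logarithms. No condition on the strength of the factors is needed.

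The next result shows that, for $q=1$, the order $rM$ in Corollary~\ref{cor:stat} and Theorem~\ref{thm:dens} cannot be improved, even with unlimited computing time.

\begin{thm}\label{thm:low}
Let $1\le r\le M/2$ and $n\ge64rM$. Consider the stationary solutions of~\eqref{model} with $D=0$, $\|A\|_{S_\infty}\le1/2$ and $\xi_t\sim\mathcal N(0,I)$. There is an absolute constant $c_0>0$ such that all predictors, randomized or not, satisfy
\[
\sup_A\E\sum_{t=1}^n\|\hat X_t-AX_{t-1}\|^2\ge c_0rM,\qquad
\sup_A\E\sum_{t=1}^n\log\frac{\phi_I(X_t-AX_{t-1})}{\hat\pi_t(X_t)}\ge c_0rM .
\]
\end{thm}

\section{Conclusion}

The $(D+A)$-model can be used for prediction at its statistical price, up to logarithms and in polynomial time, without identifying $D$ and $A$. Several questions remain. We did not optimize the logarithmic factors, and we do not know whether an efficient method can remove them. The running times are polynomials of high degree, and we have made no numerical study. Finally, Theorem~\ref{thm:adapt} tolerates conditional heteroskedasticity, but neither predictor is designed to learn a volatility model.

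\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{lem}\label{lem:tree}
Let $\crk(Q)\le r$ with $r\ge1$. There are orthogonal projections $(P_G)_{G\in\mathcal T}$ of $\R^M$ such that $\sum_GP_G=I$, $\rank(P_G)\le2r$, the range of $P_G$ lies in $\R^G$, and $P_GQz$ depends only on $z_G$.
\end{lem}

\begin{proof}
Let $\mathcal N_G=\{w\in\R^G:w^\top Q_{G,G^c}=0\}$. Its dimension is at least $|G|-r$, and it equals $\R^M$ for the full set. If $G$ has children $G_1$ and $G_2$, then $\mathcal N_{G_1}$ and $\mathcal N_{G_2}$ are orthogonal subspaces of $\mathcal N_G$. Let $P_G$ project on the orthogonal complement of $\mathcal N_{G_1}\oplus\mathcal N_{G_2}$ in $\mathcal N_G$. Its rank is at most $|G|-(|G|-2r)=2r$. For a singleton, let $P_G$ project on $\mathcal N_G$. The sum of the $P_G$ telescopes to $I$.
\end{proof}

The next inequality is used for both predictors. Its right-hand side is linear in $e$, which will be a noise term.

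\begin{lem}\label{lem:det}
Let $V\succ0$ and $e^\top V^{-1}e\le1/16$. For every vector $u$, the matrix $V'=V+(e+u)(e+u)^\top-ee^\top$ is positive definite and
\[
\log\frac{\det V'}{\det V}\ge\frac{2\,e^\top V^{-1}u}{\sqrt{1+u^\top V^{-1}u}} .
\]
\end{lem}

\begin{proof}
Positivity follows from $V-ee^\top\succ0$. Put $a=u^\top V^{-1}u$, $b=e^\top V^{-1}e$ and $c=e^\top V^{-1}u$, so that $|c|\le\sqrt a/4$. A $2\times2$ determinant gives
\[
\frac{\det V'}{\det V}=(1+a+b+2c)(1-b)+(b+c)^2=(1+c)^2+a(1-b)\ge1+2c+\frac{15a}{16}.
\]
Let $x=2c/\sqrt{1+a}$. Then $|x|\le1/2$ and $1-(1+a)^{-1/2}\le\sqrt a$. Hence
\[
\exp(x)\le1+x+x^2\le1+2c+2|c|\sqrt a+4c^2\le1+2c+\frac{3a}4.\qedhere
\]
\end{proof}

\subsection{Proof of the results of Section~\ref{sec:point}}\label{sec:proof3}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We take $B=1$ and put $\kappa=1+\|Q\|_{S_\infty}^2$. The left-hand side is at most $4nM$, so we may assume $\kappa\le n$.

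\medskip\noindent\emph{Step 1: the loss $\ell_E$.} For $E\in\mathcal E_r$, write $T=T(E)$ and $H=\sum_GH_G$. Then $\ell_E(x,z)=\|x\|^2-2x^\top Tz+z^\top Hz$. This is nonnegative at $x=Tz$, so $z^\top Hz\ge\|Tz\|^2$. Therefore
\begin{equation}\label{eq:dom}
\ell_E(x,z)\ge\|x-Tz\|^2 .
\end{equation}
Conversely, let $E^Q_G=(I,-Q)^\top P_G(I,-Q)$, with $P_G$ as in Lemma~\ref{lem:tree}. This matrix only involves the coordinates $(x_G,z_G)$, and its first block is $P_G$. So $E^Q\in\mathcal E_r$ and $\ell_{E^Q}(x,z)=\|x-Qz\|^2$. Moreover $\|E_G^Q\|_{S_\infty}\le\kappa$, $\tr E^Q_G\le2r\kappa$ and $\sum_G\tr E_G^Q\le M\kappa$.

Let $E^0_G=c_GI$, where $c_G=1/(2M)$ if $|G|>1$, and $c_{\{i\}}\in[1/2,1]$ is such that $\sum_{G\ni i}c_G=1$. Then $E^0\in\mathcal E_r$ and $\ell_{E^0}(x,z)=\|x\|^2+\|z\|^2$. Put $E^*=(1-\gamma)E^Q+\gamma E^0$ with $\gamma=1/(np)$. The eigenvalues of $E_G^*$ lie in $[\gamma/(2M),\kappa]$, and $\tr E_G^*\le3r\kappa$. Since $\sum_Gp_G\le dp$,
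\[
\pen(E^*)\le\frac{dp}{\eps}\big(3r\kappa\log(p\kappa)+1\big)+\alpha\big(M\kappa+1+dp\log(2Mnp)\big)\le\frac C\eps\,\kappa rqML^4 .
\]
Let $\Phi_t=\min_{\mathcal E_r}\{\sum_{s\le t}\ell_E(X_s,z_s)+\pen(E)\}$. This sequence is nonnegative and nondecreasing. We have $\E\ell_{E^*}(X_t,z_t)=\E\|\xi_t\|^2+\E\ell_{E^*}(\mu_t,z_t)$ and $\ell_{E^*}(\mu_t,z_t)\le\|\mu_t-Qz_t\|^2+1/n$. Thus
\begin{equation}\label{eq:up}
\E\Phi_n\le\E\sum_t\|\xi_t\|^2+\E\sum_t\|\mu_t-Qz_t\|^2+\frac C\eps\,\kappa rqML^4 .
\end{equation}

\medskip\noindent\emph{Step 2: one increment of $\Phi$.} Fix $t$ and write $E=E^{(t)}$, whose blocks are positive definite. Put $u_G=(\mu_{t,G},z_{t,G})$, $e_G=(\xi_{t,G},0)$ and $a_G=u_G^\top E_Gu_G$. Because the first blocks of any $E'\in\mathcal E_r$ sum to $I$,
\[
\ell_{E'}(X_t,z_t)=\|\xi_t\|^2+\sum_G\tr\big(E_G'\big[(1-\eps)u_Gu_G^\top+\Lambda_G\big]\big),\qquad
\Lambda_G=\eps u_Gu_G^\top+u_Ge_G^\top+e_Gu_G^\top .
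\]
Let $D_1$ and $D_2$ be the Bregman divergences of $\tr\varphi_1$ and $\tr\varphi_2$, and let $\theta_G=p_G/\eps$. By the first-order optimality of $E$, the objective that defines $E$ takes at $E'$ a value at least
\[
\Phi_{t-1}+\sum_G\big[\theta_GD_1(E'_G,E_G)+\alpha D_2(E'_G,E_G)\big].
\]
We add the last two displays, drop the constraints on $E'$, and minimize the terms separately. This gives $\Phi_t-\Phi_{t-1}\ge\|\xi_t\|^2+\sum_G(I_G+J_G)$, where
\[
I_G=\inf_{F\succ0}\big\{(1-\eps)u_G^\top Fu_G+\theta_GD_1(F,E_G)\big\},\qquad
J_G=\inf_{F\succ0}\big\{\tr(F\Lambda_G)+\alpha D_2(F,E_G)\big\}.
\]

For $I_G$, put $\Gamma=(1-\eps)u_Gu_G^\top/\theta_G$. The infimum is attained at $F=\exp(\log E_G-\Gamma)$. The Golden--Thompson inequality gives
\[
I_G=\theta_G\big[\tr E_G-\tr\exp(\log E_G-\Gamma)\big]\ge\theta_G\tr\big(E_G(I-\exp(-\Gamma))\big).
\]
Since $\|u_G\|^2\le p_G$, we have $0\preceq\Gamma\preceq\eps I$. Hence $I-\exp(-\Gamma)\succeq(1-\eps/2)\Gamma$, and $I_G\ge(1-2\eps)a_G$.

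For $J_G$, consider the event
\[
\mathcal A_t=\{\xi_t^\top S_G\xi_t\le\eps\alpha/16\text{ for all }G\}.
\]
On $\mathcal A_t$, Lemma~\ref{lem:det} applies to $V=\eps\alpha E_G^{-1}$, $e=e_G$ and $u=\eps u_G$. It shows that $V'=\eps(\alpha E_G^{-1}+\Lambda_G)$ is positive definite. The infimum is then attained at $F=\alpha(\alpha E_G^{-1}+\Lambda_G)^{-1}$, and
\[
J_G=\alpha\log\frac{\det V'}{\det V}\ge\frac{2\,e_G^\top E_Gu_G}{\sqrt{1+\eps a_G/\alpha}} .
\]
The sum over $G$ of the right-hand sides equals $2\langle\xi_t,\zeta_t\rangle$ for an $\mathcal F_{t-1}$-measurable vector $\zeta_t$. Since $S_G\preceq I$, we have $|e_G^\top E_Gu_G|\le\sqrt{a_G}\,\|\xi_t\|$ for every value of $\xi_t$. Hence $\|\zeta_t\|\le2M\sqrt{\alpha/\eps}$.

Finally, $\sum_Ga_G=\ell_E(\mu_t,z_t)\ge\|\mu_t-\hat X_t^{(r)}\|^2$, by~\eqref{eq:dom} and because $\mu_t\in[-1,1]^M$. As $\Phi$ is nondecreasing, we have proved that
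\[
\Phi_t-\Phi_{t-1}\ge Z_t\mathbf 1_{\mathcal A_t},\qquad Z_t=\|\xi_t\|^2+(1-2\eps)\|\mu_t-\hat X^{(r)}_t\|^2+2\langle\xi_t,\zeta_t\rangle .
\]

\medskip\noindent\emph{Step 3: conclusion.} Choose $\mathcal F_{t-1}$-measurable orthonormal eigenbases of the matrices $S_G$. They contain at most $dM$ vectors in total. If $|\langle w,\xi_t\rangle|\le7L$ for each such vector $w$, then $\xi_t^\top S_G\xi_t\le98rL^2\le\eps\alpha/16$. Therefore
\[
\P(\mathcal A_t^c)\le2dM\exp(-7L)\le(nM)^{-5}.
\]
Also $(\E Z_t^2)^{1/2}\le CM^{3/2}L/\eps$. By the Cauchy--Schwarz inequality, $\sum_t\E|Z_t|\mathbf 1_{\mathcal A_t^c}\le CL/\eps$. Since $\E\langle\xi_t,\zeta_t\rangle=0$ and $\Phi_0\ge0$,
\[
\E\Phi_n\ge\E\sum_t\|\xi_t\|^2+(1-2\eps)\,\E\sum_t\|\mu_t-\hat X_t^{(r)}\|^2-\frac{CL}\eps .
\]
Compare with~\eqref{eq:up} and use $(1-2\eps)^{-1}\le1+4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
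Take $B=1$. Put $v_r=\hat X_t^{(r)}-\hat X_t$ and
\[
b_{t,r}=\eta\big(\|X_t-\hat X_t\|^2-\|X_t-\hat X^{(r)}_t\|^2\big)=2\eta\langle X_t-\hat X_t,v_r\rangle-\eta\|v_r\|^2 .
\]
Then $\sum_rw_{t,r}b_{t,r}=-\eta\sum_rw_{t,r}\|v_r\|^2$. Both $\|v_r\|$ and $\|\mu_t-\hat X_t\|$ are at most $2\sqrt M$, so
\[
|b_{t,r}|\le6\eta\sqrt M\|v_r\|+2\eta|\langle\xi_t,v_r\rangle| .
\]
For $C_0$ large, Assumption~\ref{ass:B} gives
\[
\E\big[b_{t,r}^2\exp|b_{t,r}|\,\big|\,\mathcal F_{t-1}\big]\le C\eta^2M\|v_r\|^2\le\eta\|v_r\|^2 .
\]
From $\exp(b)\le1+b+b^2\exp|b|$ we obtain $\E[\sum_rw_{t,r}\exp(b_{t,r})|\mathcal F_{t-1}]\le1$.

The product over $t$ of these sums is $d^{-1}\sum_r\exp(\sum_tb_{t,r})$, which thus has expectation at most one. By Jensen's inequality, $\E\sum_tb_{t,r}\le\log d$ for each $r$ of the grid. This means that
\[
\E\sum_t\|\hat X_t-\mu_t\|^2\le\E\sum_t\|\hat X^{(r)}_t-\mu_t\|^2+C_0M\log d .
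\]
Apply Theorem~\ref{thm:fixed} with the smallest element of the grid that is at least $\crk(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
We have $X_t=\sum_{j\ge0}Q^j\xi_{t-j}$. By the triangle inequality for the Orlicz norm, each coordinate $Y$ of $X_t$ or of $QX_t$ satisfies $\E\exp((1-\rho)|Y|/c)\le2$. The date $\tau$ of Remark~\ref{rmk:stop} therefore satisfies
\[
\P(\tau\le n)\le4nM\exp(-7L)\le(nM)^{-6}.
\]
Theorem~\ref{thm:adapt} bounds the expected error before $\tau$ by $CB^2rML^4$. Each term $\|\hat X_t-QX_{t-1}\|^2$ has $L^2$ norm at most $CMB^2$, so the later terms contribute at most $CB^2$. This proves the first bound.

By stationarity, the error of the forecast of $X_{n+1}$ based on $t$ observations has the same law as $\hat X_t-QX_{t-1}$. The second bound follows by convexity, and the last one from the Lipschitz property and Jensen's inequality.
\end{proof}

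\subsection{Proof of the results of Section~\ref{sec:dens}}\label{sec:proof4}

We first need a regression routine with leading constant one. This is possible when the conditional means are small.

The routine has parameters $N,\Gamma\ge2$, and $v=2048\log(2NM)$. At steps $j=1,\dots,N$ it receives $x_j\in\R^{q'M}$, split into $M$ blocks, predicts $\hat y_j$, and receives $y_j\in\R^M$. For each group $G$ it keeps a matrix $V_G$ acting on pairs $(y_G,x_G)$. Let $\Pi_G$ be the projection on the first component. Initially $V_G=v\Pi_G+\Gamma^{-1}(I-\Pi_G)$. Step $j$ is as follows.
\begin{enumerate}
\item For each $G$, while $\tr(\Pi_GV_G^{-1})>1/v$, add $v\Pi_G$ to $V_G$. We call this operation a shift.
\item Let $F_j(y)=\sum_G\big(1+(y_G,x_{j,G})^\top V_G^{-1}(y_G,x_{j,G})\big)^{1/2}$. Find $\hat y_j$ in the unit ball such that $\langle\nabla F_j(\hat y_j),y-\hat y_j\rangle\ge-1/N$ for all $y$ in the unit ball.
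\item Put $u_G=(\hat y_{j,G},x_{j,G})$ and $e_G=(y_{j,G}-\hat y_{j,G},0)$. If $e_G^\top V_G^{-1}e_G\le1/16$ for all $G$, add $(e_G+u_G)(e_G+u_G)^\top-e_Ge_G^\top$ to every $V_G$. Otherwise change nothing.
\end{enumerate}
By Lemma~\ref{lem:det}, the $V_G$ remain positive definite for any input. After $i$ consecutive shifts we have $V_G\succeq iv\Pi_G$, so the loop stops after at most $|G|$ shifts. The function $F_j$ is convex and its Hessian is at most $(d/v)I$. The Frank--Wolfe method therefore finds $\hat y_j$ in $O(dN)$ iterations (Jaggi, 2013, Theorem~2).

\begin{prop}\label{prop:reg}
Suppose that $y_j=\nu_j+g_j$, where $x_j$ and $\nu_j$ are predictable and $g_j\sim\mathcal N(0,I)$ is independent of the past. Suppose that $\E\|x_j\|^2\le\Gamma$, $\E\|\nu_j\|^4\le1$ and $\P(\|\nu_j\|>1)\le(NM)^{-4}$. Then, for every $r'\ge1$ and every $W$ with $\crk(W)\le r'$ and $\|W\|_{S_2}^2\le\Gamma$,
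\[
\E\sum_j\|\hat y_j-\nu_j\|^2\le\E\sum_j\|Wx_j-\nu_j\|^2+Cr'q'Md\log^2(NM\Gamma).
\]
\end{prop}

\begin{proof}
Let $\mathcal B_j$ be the event that $\|\nu_j\|>1$ or that no update is made in item~3. After item~1, the predictable matrix $H=\Pi_GV_G^{-1}\Pi_G$ has trace at most $1/v$. By convexity, $\E\exp(v\,g_j^\top Hg_j/4)\le\sqrt2$, so that
\[
\P(g_j^\top Hg_j>1/64)\le\sqrt2\exp(-v/256).
\]
If $\|\nu_j\|\le1$, then also $(\nu_j-\hat y_j)^\top H(\nu_j-\hat y_j)\le4/v\le1/64$. The triangle inequality and a union bound give $\P(\mathcal B_j)\le2(NM)^{-4}$.

We now bound the number $\sigma_G$ of shifts of $V_G$. Each shift multiplies $\det V_G$ by at least $1+v\tr(\Pi_GV_G^{-1})\ge2$. The vector $\zeta_j=\nabla F_j(\hat y_j)$ is predictable, and $\|\zeta_j\|\le2M$. By Lemma~\ref{lem:det}, an update in item~3 changes $\sum_G\log\det V_G$ by at least $2\langle y_j-\hat y_j,\zeta_j\rangle$. By item~2, this is at least $2\langle g_j,\zeta_j\rangle-2/N$ when $\|\nu_j\|\le1$. In all cases the change in item~3 is thus at least
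\[
2\langle g_j,\zeta_j\rangle-2/N-CM(1+\|\nu_j\|+\|g_j\|)\mathbf 1_{\mathcal B_j},
\]
whose expectation is at least $-C/N$. On the other hand, $V_G$ starts above $\Gamma^{-1}I$, and its final norm is at most $v(1+NM)+\sum_j(\|y_j\|^2+\|x_j\|^2)$. The dimensions of the $V_G$ sum to at most $(q'+1)Md$. Jensen's inequality gives
\begin{equation}\label{eq:shifts}
\E\sum_G\sigma_G\le Cq'Md\log(NM\Gamma).
\end{equation}

Apply Lemma~\ref{lem:tree} to $W$. For a unit vector $w$ in the range of $P_G$, evaluate the final positive definite matrix $V_G$ at $(w,-W^\top w)$. This gives
\[
\sum_{j\text{ updated}}\langle w,y_j-\hat y_j\rangle^2\le\sum_j\langle w,y_j-Wx_j\rangle^2+v(1+\sigma_G)+\Gamma^{-1}\|W^\top w\|^2 .
\]
We sum over orthonormal bases of the ranges of the $P_G$, which together form a basis of $\R^M$:
\[
\sum_{j\text{ updated}}\|y_j-\hat y_j\|^2\le\sum_j\|y_j-Wx_j\|^2+2r'v\sum_G(1+\sigma_G)+1 .
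\]
By the Cauchy--Schwarz inequality, the steps without update add at most $C$ to the expectation of the left-hand side. Take expectations, subtract $\sum_j\E\|g_j\|^2$ from both sides, and use~\eqref{eq:shifts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
\emph{Step 1: the predictor.} Let $C_1$ and $C_2$ be large absolute integers, chosen in this order. Put
\[
J=C_1nM,\quad 1+h=2^{1/J},\quad m=\lceil\log_2(n^2MK^2)\rceil,\quad k=\lceil C_2L_K\rceil .
\]
For $0\le j\le mJ$ put $s_j=nK(1+h)^{-j}$, and let $s_*=s_{mJ}$. Then $h\le1/J$ and $1/2\le nMKs_*\le1$. Put also $\omega_j=\sqrt{hs_{j-1}}/(1+h)$.

The indices $j=1,\dots,mJ$ are divided into $m$ consecutive levels of length $J$. In a given level, $s=s_{j-1}$ lies in $(\bar s/2,\bar s]$, where $\bar s$ is its first value. Each level has its own copy of the routine, with $N=nJ$, $\Gamma=(qnMK)^{C_2}$ and $q'=k(q+1)$. At date $t$, a path $Y_0,\dots,Y_{mJ}$ in $\R^M$ is fed to the routines through
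\[
x_j=\sqrt{\frac hs}\,\frac s{\bar s}\,\Big((1-s/\bar s)^l\,(z_t,Y_{j-1})\Big)_{0\le l<k},\qquad y_j=\frac{Y_j-Y_{j-1}}{\omega_j},
\]
where the coordinates of $x_j$ are grouped by series.

To sample from $\hat\pi_t$, draw $Y_0\sim\mathcal N(0,s_0I)$, then $Y_j\sim\mathcal N(Y_{j-1}+\omega_j\hat y_j,\omega_j^2I)$ for each $j$, feeding the routines along the way. Output a draw from $\mathcal N(Y_{mJ},s_*I)$, and restore the routines to their previous states.

After observing $X_t$, draw an independent standard Brownian motion $\beta$ in $\R^M$. Feed the path $Y_j=X_t+\beta(s_j)$ to the routines and keep their new states. All this takes the announced number of operations.

\medskip\noindent\emph{Step 2: reduction to regression.} Consider the training path. Given the data, the earlier paths and $Y_0,\dots,Y_{j-1}$, the Brownian bridge formula shows that
\[
y_j\sim\mathcal N(\nu_j,I),\qquad \nu_j=\sqrt{h/s}\,(X_t-Y_{j-1})=-\sqrt{h/s}\,\beta(s).
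\]
The prediction $\hat y_j$ is the same function of $Y_0,\dots,Y_{j-1}$ in training and in sampling. Write $\hat\pi_t(X_t)$ as an integral over paths, and apply Jensen's inequality under the law of the training path. The chain rule for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:elbo}
\E[-\log\hat\pi_t(X_t)]\le\frac{\E\|X_t\|^2}{2s_0}+\frac12\sum_j\E\|\hat y_j-\nu_j\|^2+\frac M2\big(1+\log(2\pi s_*)\big).
\end{equation}
The first term is at most $1/(2n)$.

\medskip\noindent\emph{Step 3: the Gaussian model as a regression.} Put $R(s)=s(\Sigma+sI)^{-1}$ and $\nu_j^*=\sqrt{h/s}\,R(s)(Qz_t-Y_{j-1})$. Then
\[
\nu_j^*-\nu_j=\sqrt{h/s}\,\big[R(s)(Qz_t-X_t)+(I-R(s))\beta(s)\big].
\]
Let $\lambda_i$ be the eigenvalues of $\Sigma$, and $\delta_i$ the coordinates of $X_t-Qz_t$ in an eigenbasis. Conditionally on the data,
\[
\E\|\nu_j^*-\nu_j\|^2=hs\sum_i\Big[\frac{\delta_i^2}{(\lambda_i+s)^2}+\frac{\lambda_i^2}{s(\lambda_i+s)^2}\Big].
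\]
The bracket decreases in $s$, and $hs_{j-1}=(1+h)(s_{j-1}-s_j)$. Comparing the sum over $j$ with the integral over $[s_*,\infty)$, we obtain
\[
\sum_j\E\|\nu^*_j-\nu_j\|^2\le(1+h)\sum_i\Big[\frac{\delta_i^2}{\lambda_i}+\log\Big(1+\frac{\lambda_i}{s_*}\Big)-\frac{\lambda_i}{\lambda_i+s_*}\Big].
\]
The last two terms in the bracket sum to at most $\log(\lambda_i/s_*)-1+2Ks_*$.

We may assume that $(Q,\Sigma)$ has an expected loss no larger than that of the admissible pair $(0,KI)$, since otherwise the bound for that pair is stronger. Then $\sum_t\E\sum_i\delta_i^2/\lambda_i\le n(1+2M\log K)$. As $h\le1/(nM)$, summing over $t$ gives
\begin{equation}\label{eq:gauss}
\frac12\sum_{t,j}\E\|\nu_j^*-\nu_j\|^2+\frac{nM}2\big(1+\log(2\pi s_*)\big)\le\E\sum_t-\log\phi_\Sigma(X_t-Qz_t)+CL_K .
\end{equation}

\medskip\noindent\emph{Step 4: one matrix for each level.} Fix a level and put $R=R(\bar s)$, so that $0\preceq R\preceq I$. We have
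\[
R(s)=\frac s{\bar s}\sum_{l\ge0}(1-s/\bar s)^lR^{l+1},
\]
and the terms with $l\ge k$ sum to a matrix of norm at most $2^{-k}$. Let $W=(R^{l+1}Q,-R^{l+1})_{0\le l<k}$. Then $\|Wx_j-\nu_j^*\|\le2^{-k}\sqrt{h/s}\,\|Qz_t-Y_{j-1}\|$. The number of steps and all the second moments involved are bounded by a fixed power of $qnMK$. For $C_2$ large, replacing $\nu_j^*$ by $Wx_j$ at all dates and levels therefore changes the left-hand side of~\eqref{eq:gauss} by at most $1$.

Let us bound the cut rank of $W$. The identity $(\Sigma+\bar sI)R=\bar sI$ gives
\[
(\Sigma+\bar sI)_{G,G}\,R_{G,G^c}=-\Sigma_{G,G^c}R_{G^c,G^c},
\]
so $\rank(R_{G,G^c})\le r$. Let $U$ be spanned by the columns of $R_{G,G^c}$ and $Q_{G,G^c}$. For any matrix $Z$,
\[
(RZ)_{G,G^c}=R_{G,G}Z_{G,G^c}+R_{G,G^c}Z_{G^c,G^c}.
\]
By induction, the columns of $W_{G,G^c}$ lie in $U+R_{G,G}U+\dots+R_{G,G}^kU$. Hence $\crk(W)\le2r(k+1)$.

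\medskip\noindent\emph{Step 5: conclusion.} We check the remaining conditions of Proposition~\ref{prop:reg}. We have $\|W\|_{S_2}^2\le k(K+M)\le\Gamma$ and $\E\|x_j\|^2\le2(2K+Ms_0)/s_*\le\Gamma$. Since $\nu_j\sim\mathcal N(0,hI)$, we also have $\E\|\nu_j\|^4\le1$ and, for $C_1$ large,
\[
\P(\|\nu_j\|>1)\le2^{M/2}\exp(-J/4)\le(NM)^{-4}.
\]
The remainder of the proposition for each level is at most $Crk^2qMdL_K^2\le CrqML_K^5$, and there are $m\le CL_K$ levels. Combining this with~\eqref{eq:elbo} and~\eqref{eq:gauss} ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fac}]
Apply Theorem~\ref{thm:dens} with $Q=D$ and $\Sigma=\Psi+\Lambda\Lambda^\top$. We have
\[
x^\top\Sigma^{-1}x=\min_f\big\{(x-\Lambda f)^\top\Psi^{-1}(x-\Lambda f)+\|f\|^2\big\}.
\]
At most $r$ eigenvalues of $\Psi^{-1}\Sigma$ differ from one, and they are at most $K^2$. So $\log\det\Sigma\le\log\det\Psi+2r\log K$.
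\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\gamma=4/\sqrt n$. Draw the entries $A_{ij}$ with $i>r\ge j$ independently and uniformly in $\{-\gamma,\gamma\}$, and set the others to zero. Then $\rank(A)\le r$ and $\|A\|_{S_2}\le1/2$. The first $r$ coordinates $f_t$ of $X_t$ are i.i.d.\ standard Gaussian vectors.

For the squared loss, reveal $f_{-1}$ to the predictor. At date $t$, the vector $f_{t-1}$ is independent of $A$ and of all the other observations. The Bayes risk is therefore the sum of the expected posterior variances of the $A_{ij}$. Revealing the other entries of $A$ only decreases these variances. The information on $A_{ij}$ then reduces to one observation from $\mathcal N(A_{ij}\sqrt S,1)$, where $S=\sum_{s=-1}^{t-2}f_{s,j}^2$. With probability at least $1/2$ we have $\gamma^2S\le32$. So each expected posterior variance is at least a constant times $\gamma^2$. Summing over $i$, $j$ and $t$ gives the first bound.

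For the logarithmic loss, the average regret is at least the mutual information
\[
I(A;X_1,\dots,X_n|X_0)=I(A;X_0,\dots,X_n)-I(A;X_0).
\]
Given $A$, the law of $X_0$ is $\mathcal N(0,I+AA^\top)$. Comparing it with $\mathcal N(0,I)$ gives $I(A;X_0)\le\|A\|_{S_2}^2/2\le1/8$. Given $A$, the statistic $\sum_{t=1}^nf_{t-1,j}X_{t,i}$ has mean $nA_{ij}$ and variance $n(1+(r+1)\gamma^2)\le2n$. By Chebyshev's inequality, its sign differs from that of $A_{ij}$ with probability at most $1/8$. Fano's inequality then gives $I(A_{ij};X_0,\dots,X_n)\ge0.3$. The entries are independent, so the average regret is at least $0.3\,r(M-r)-1/8\ge rM/12$.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Negahban, S., and Wainwright, M.~J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{The Annals of Statistics}, 40(2).

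Alpert, B.~K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM Journal on Mathematical Analysis}, 24(1).

Alquier, P., Bertin, K., Doukhan, P., and Garnier, R. (2019). High dimensional VAR with low rank transition. arXiv:1905.00959.

Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43(3).

Basu, S., Li, X., and Michailidis, G. (2019). Low rank and structured modeling of high-dimensional vector autoregressions. \emph{IEEE Transactions on Signal Processing}, 67(5).

Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6).

Bubeck, S., Cohen, M.~B., and Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. In \emph{Algorithmic Learning Theory}.

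Bunea, F., She, Y., and Wegkamp, M.~H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{The Annals of Statistics}, 39(2).

Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Chandrasekaran, S., Gu, M., and Pals, T. (2006). A fast ULV decomposition solver for hierarchically semiseparable representations. \emph{SIAM Journal on Matrix Analysis and Applications}, 28(3).

Christiano, P. (2014). Online local learning via semidefinite programming. In \emph{Symposium on Theory of Computing}.

Dalalyan, A.~S. (2020). Exponential weights in multivariate regression and a low-rankness favoring prior. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56(2).

Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

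Han, Y., Jana, S., and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory}, 69(6).

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In \emph{Conference on Learning Theory}.

Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{International Conference on Machine Learning}.

Kingma, D.~P., Salimans, T., Poole, B., and Ho, J. (2021). Variational diffusion models. In \emph{Advances in Neural Information Processing Systems}.

Musco, C., Musco, C., and Woodruff, D.~P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. In \emph{Innovations in Theoretical Computer Science}.

Negahban, S. and Wainwright, M.~J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{The Annals of Statistics}, 39(2).

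Saunderson, J., Chandrasekaran, V., Parrilo, P.~A., and Willsky, A.~S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM Journal on Matrix Analysis and Applications}, 33(4).

Tsuda, K., R\"atsch, G., and Warmuth, M.~K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{Journal of Machine Learning Research}, 6.

Tun\c{c}el, L., Vavasis, S.~A., and Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory}, 56(8).

Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review}, 69(2).

Zheng, F., Jedra, Y., and Prouti\`ere, A. (2025). Near-optimal rank adaptive inference of high dimensional matrices. arXiv:2510.08117.

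\end{document}
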